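# TailAgg: The Asymptotic Trade-off Between User and Server Loads in Two-Round Linear-Relay Secure Aggregation with Boundedly Many Colluders and Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** SwiftAgg+ securely aggregates $N$ models with entries in $\{0,\dots,\ell-1\}$ in two rounds: the users exchange shares, then forward sums of shares to a server. Its server load is nearly optimal, but each user sends about $\log(\ell N)$ bits per entry, whereas the cut-set bound is $\log\ell$. We study how much of this gap can be removed in two rounds, when forwarding and decoding remain linear over the same prime field and the shares are arbitrary. For any $T\ge1$ colluders and $D$ dropouts, we prove that a server load of $1+\varepsilon\le2$ symbols per entry forces an average per-user load of at least $\Lambda-2\log\Lambda-14$ bits, where $\Lambda=\log(\ell/\sqrt\varepsilon)$. We propose TailAgg, a perfectly private scheme with heavy-tailed, model-dependent masks. For fixed $T$, $D$ and $c>0$, its per-user load, measured by entropy, is $(1+o(1))\Lambda$ as $\varepsilon\to0$ with $\varepsilon\ge N^{-1+c}$. We also show that at the smallest feasible server load, no scheme in this class can shorten any user-to-user message of SwiftAgg+.

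## I. Introduction

In federated learning, a server trains a model by repeatedly adding up updates computed by $N$ users. Individual updates can expose training data, so the sum is computed by *secure aggregation* [2]. The server must obtain the sum despite $D$ dropouts, and must learn nothing more even if it colludes with $T$ users.

In [1], Jahani-Nezhad, Maddah-Ali, Li and Caire propose SwiftAgg+, which applies ramp sharing to the share-and-add method of [3]. In its most efficient form, it has one round among the users and one round to the server. For $T,D=o(N)$, both loads are $1+o(1)$ field symbols per model entry. However, the field must hold a sum of $N$ integers. Thus each user spends about $\log(\ell N)$ bits on an entry with only $\ell$ possible values. This factor of $\log_\ell(\ell N)$ is the gap left in [1, Theorem 3].

In [4], optimal rates with dropouts are found when keys are supplied in advance. In [5] and [6], key distribution is also counted, and in [7] the capacity of fully interactive secure summation is determined. These works count field symbols and do not address the cost of embedding small integers in a large field. In [8], the optimal download rate of linear homomorphic secret sharing is found, which gives the smallest server load in our setting. In [9], users send short Boolean shares, but the parties receiving them must interact to convert them.

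In this paper, we keep the two rounds, the linear forwarding and the linear decoding of SwiftAgg+, and let the users choose their shares in any way. Within this class we prove the following, where $1+\varepsilon$ is the server load.

1. As $\varepsilon\to0$, the per-user load is at least $(1-o(1))\log(\ell/\sqrt\varepsilon)$ for all $T\ge1$ and $D$. For fixed $\ell$, approaching the server's cut-set bound therefore makes the users' gap unbounded.
2. For fixed $T$, $D$ and $c>0$, TailAgg meets this bound asymptotically when $\varepsilon\ge N^{-1+c}$. At constant $\varepsilon$, its load does not grow with $N$.
3. At the smallest feasible $\varepsilon$, the user-to-user messages of SwiftAgg+ are exactly optimal in bits.

Table I summarizes the trade-off.

**Table I.** Two-round linear-relay schemes, for fixed $T\ge1$, $D$, $\ell$ and $N\to\infty$.

| Server overhead $\varepsilon$ | SwiftAgg+, bits per user and entry | Optimum |
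|---|---|---|
| $T/(N-T-D)$ | $(1+o(1))\log N$ | $(1+o(1))\log N$ |
| $N^{-a}$, fixed $0<a<1$ | $(1+o(1))\log N$ | $(a/2+o(1))\log N$ |
| constant | $(1+o(1))\log N$ | $\Theta(1)$ |

Our construction starts from the fact that the marginals of three heavy-tailed variables need not determine the mean of their sum. This goes back to Simons [10], and we use an explicit example of Puccetti, Rigo, Wang and Wang [11]. We extend it by a ternary recursion in the spirit of [12], pack it using the designs of [13], and obtain probability distributions by a duality argument familiar from lacunary series [14]. The converse uses the Kaimanovich–Vershik inequality [15] and the idea of reducing correlation by conditioning [16].

**Notation:** Logarithms are base 2 and $[n]=\{1,\dots,n\}$. We write $e_i$ for a unit vector, $\delta_a$ for the point mass at $a$, and $*$ for convolution.

## II. Problem Formulation

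User $n\in[N]$ holds a model $W_n\in\{0,\dots,\ell-1\}^L$, with $\ell\ge2$, and private randomness $Z_n$ of any distribution. The $Z_n$ are independent of each other and of the models. Links are private. A set $\mathcal D$ of at most $D$ users is silent throughout, and a set $\mathcal T$ of at most $T$ semi-honest users colludes with the server. We assume $T\ge1$ and $N\ge T+D+2$. As in [1], $p$ is a prime with $N(\ell-1)<p\le2N(\ell-1)$.

**Definition 1 (Two-round linear-relay scheme).** In the first round, user $n$ computes vectors $M_{n\to j}$ over $\mathbb F_p$, for $j\in[N]$, as arbitrary functions of $(W_n,Z_n)$. It sends $M_{n\to j}$ to user $j$ and keeps $M_{n\to n}$. In the second round, each surviving user $j$ sends
$$X_j=\sum_{n\notin\mathcal D}A_{j,n}M_{n\to j}$$
to the server, which outputs $\sum_{j\notin\mathcal D}\Phi_jX_j$. The matrices $A_{j,n}$ and $\Phi_j$ may depend on $\mathcal D$, but not on the models or the randomness.

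Below, "scheme" means a scheme of this kind that satisfies the following two conditions of [1] for all $\mathcal D$ and $\mathcal T$.

**1. Correctness:** The output equals $\sum_{n\notin\mathcal D}W_n$.

**2. Privacy Constraint:** For every joint distribution of the models,
$$I\Big((W_n)_{n\notin\mathcal T};\,(X_j)_{j\notin\mathcal D},(M_{n\to j})_{n\notin\mathcal D,\,j\in\mathcal T}\ \Big|\sum_{n\notin\mathcal D\cup\mathcal T}W_n,\ (W_j,Z_j)_{j\in\mathcal T}\Big)=0.\tag{1}$$

**Definition 2 (Loads).** The server load $R_{\rm server}$ is the number of $\mathbb F_p$-symbols sent to the server, divided by $L$ and maximized over $|\mathcal D|=D$. The per-user load, in bits, is
$$R_{\rm user}=\frac1{NL}\sum_n\Big(H(X_n)+\sum_{j\ne n}H(M_{n\to j})\Big),$$
evaluated for independent uniform models and no dropouts.

## III. Main Results

**Theorem 1.** Fix $T$, $D$ and $\alpha>0$. There is a constant $C=C(T,D,\alpha)$ such that, for all $\ell\ge2$, $0<\varepsilon\le1$ and $N\ge C\varepsilon^{-1-\alpha}$, there is a scheme, for suitable $L$, with
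$$R_{\rm server}\le1+\varepsilon,\qquad R_{\rm user}\le(1+\varepsilon)\log\ell+\Big(\frac12+\alpha\Big)\log\frac1\varepsilon+C.$$

*Proof.* See Sections V, VI-A and VI-D. ∎

**Theorem 2.** Every scheme has $R_{\rm server}\ge1+\frac{T}{N-T-D}$. If equality holds, then for all $n\ne j$,
$$H(M_{n\to j})\ge\frac{L\log p}{N-T-D}.$$

*Proof.* See Section VI-B. ∎

The first inequality is the known ramp-sharing bound (see [8]). SwiftAgg+ meets both with equality.

**Theorem 3.** Let $0<\varepsilon\le1$ and $\Lambda=\log(\ell/\sqrt\varepsilon)$. For all $T\ge1$, $D$ and $L$, every scheme with $R_{\rm server}\le1+\varepsilon$ has
$$R_{\rm user}\ge\Lambda-2\log\Lambda-14.$$

*Proof.* See Section VI-C. ∎

Combining Theorem 3 with Theorem 1, for arbitrarily small $\alpha$, gives the trade-off.

**Corollary 1.** Fix $T$, $D$ and $c\in(0,1)$. As $\varepsilon\to0$ with $\varepsilon\ge N^{-1+c}$, the infimum of $R_{\rm user}$ over all $L$ and all schemes with $R_{\rm server}\le1+\varepsilon$ is, uniformly in $\ell$,
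$$(1+o(1))\Big(\log\ell+\frac12\log\frac1\varepsilon\Big).$$

**Remark 1.** Theorem 1 is an existence result. Its mask distributions come from a duality argument, and $C$ is large. As in [1], the per-user load is an average of entropies. Variable-length coding over many independent blocks approaches it.

## IV. Illustrative Example

Let $T=1$, $D=0$, $\ell=2$ and $L=1$. Users 1, 2 and 3 act as relays. The following coupling is Example 2.6 in the arXiv version of [11].

**1) Sharing:** A user draws $G$ with $\Pr(G=h)=2^{-h-1}$ for $h\ge0$. If its bit is 0, its three shares are $(2^G,2^G,-2^{G+1})$. If its bit is 1, a fair coin selects
$$(2^{G+1},1,-2^{G+1})\quad\text{or}\quad(1,2^{G+1},-2^{G+1}).$$
The shares add up to the bit. For either bit, the first two shares are each distributed as $2^G$ and the third as $-2^{G+1}$. Thus each share is private and has entropy 2. The shares are sent modulo $p$.

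**2) Protecting the sums:** Two designated users instead draw uniform triples over $\mathbb F_p$ that add up to their bits. One of them is honest, so the relays' sums reveal only the total (see Section VI-D).

**3) Recovering the result:** Each relay forwards the sum of its shares, and the server adds the three values.

Here $R_{\rm server}=3$ and $R_{\rm user}\le6+9(\log p)/N$. For a million users, this is about 6 bits, against about 20 for SwiftAgg+. To lower the server load to $1+\varepsilon$, we must hide $K$ entries with only $\varepsilon K$ masks.

## V. The Proposed TailAgg Scheme

Given $\alpha$, choose an integer $b\ge2$ and $\gamma\in(0,1)$ with
$$\frac b{b-1}\le1+\alpha,\qquad\frac{b}{2\gamma^2(b-1)}\le\frac12+\alpha.\tag{2}$$
Choose $k$ with $2^k>Tb$, and put $d=3^k$. The letter $C$ denotes constants that depend only on $T$, $D$ and these choices.

Let $\mathcal A_1,\dots,\mathcal A_K\subseteq[m]$ have size $d$ and pairwise intersections of size less than $b$. For data $x\in\mathbb Z^K$ and masks $z\in\mathbb Z^m$, define
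$$\mathbf c(x,z)=\Big(\Big(x_j+\sum_{i\in\mathcal A_j}z_i\Big)_{j\in[K]},\ z_1,\dots,z_m\Big).\tag{3}$$

**Proposition 1.** For every integer $Q\ge2$, there are distributions $P_x$ on $\mathbb Z^m$, indexed by $x\in\{0,\dots,Q-1\}^K$, such that for $z\sim P_x$:

- (a) the joint law of any $T$ or fewer entries of $\mathbf c(x,z)$ does not depend on $x$;
- (b) each entry has entropy at most $\log Q+\frac1{2\gamma^2}\log K+C$.

We prove this in Section VI-D. TailAgg proceeds as follows.

**1) Choosing the Relays:** Put $C_0=(D+1)(d+D(d+1))$. Let $q$ be the least prime that is at least $\max\{d,(2C_0/\varepsilon)^{1/(b-1)}\}$. Set $K=q^b$ and $m=dq$, and identify $[m]$ with $[d]\times\mathbb F_q$. The sets $\mathcal A_j$ are the graphs $\{(i,f(i)):i\in[d]\}$ of the polynomials $f$ over $\mathbb F_q$ of degree less than $b$. The relays are the first
$$\nu=K+(D+1)\big(m+D(d+1)\big)\le K+C_0q$$
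users. By the choice of $q$ and Bertrand's postulate,
$$\nu/K\le1+\varepsilon/2,\qquad K\le C\varepsilon^{-b/(b-1)}.\tag{4}$$
In particular, $\nu\le N$ under the hypothesis of Theorem 1.

**2) Partitioning the Models:** We take $L$ divisible by $K$ and treat blocks $w$ of $K$ entries independently. Each user computes the integer checks $\sum_{j\in[K]}j^aw_j<\ell K^D$ for $0\le a<D$.

**3) Masking:** The user encodes $w$ by (3). It encodes each check separately by the instance of (3) with one data entry and $d$ masks. The masks of these $D+1$ encodings are drawn independently from Proposition 1, with $Q=\ell$ for the block and $Q=\ell K^D$ for the checks. The first $T+D+1$ users, called *anchors*, instead draw all masks uniformly from $\mathbb F_p$.

**4) Sharing:** All entries are reduced modulo $p$. Each of the $K$ masked model entries goes to one relay, and every other entry goes to $D+1$ relays. All users follow the same assignment, which gives each relay one entry.

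**5) Communication with the Server:** Each surviving relay forwards the sum of the entries it has received.

**6) Recovering the Result:** Every replicated sum arrives, so the server can subtract the masks. It obtains the $D$ checks of the aggregate block and all but at most $D$ of its entries. Since $K<p$, the missing entries solve a nonsingular Vandermonde system. This decoder is linear, and correctness follows.

## VI. Theoretical Analysis

### A. Communication Loads

By (4), $R_{\rm server}\le\nu/K\le1+\varepsilon$. By Proposition 1, a non-anchor's first-round messages for one block have total entropy at most
$$\nu\log\ell+\frac K{2\gamma^2}\log K+C(\nu-K)\log K+C\nu.$$
The ratio $(\nu-K)(\log K)/K\le C_0b(\log q)/q$ is bounded. Dividing by $K$ and using (2) and (4) gives at most
$$(1+\varepsilon/2)\log\ell+(1/2+\alpha)\log(1/\varepsilon)+C.$$
The anchors and the second round add at most $2(T+D+2)(\log p)/N$ to the average. For $N\ge4(T+D+2)/\varepsilon$, this is at most $(\varepsilon/2)\log\ell+C$. The loads in Theorem 1 follow.

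### B. Proof of Theorem 2

Fix a scheme and a set $\mathcal U$ of $U=N-D$ survivors. Let $V_j\subseteq\mathbb F_p^L$ be the image of $\Phi_j$, so that $\sum_{j\in\mathcal U}\dim V_j\le LR_{\rm server}$.

**Lemma 1.** Fix $n\in\mathcal U$ and put $s_j=\Phi_jA_{j,n}M_{n\to j}\in V_j$. Then $\sum_{j\in\mathcal U}s_j=W_n+c$ for a constant vector $c$. Moreover, for $\mathcal T\subseteq\mathcal U\setminus\{n\}$ with $|\mathcal T|\le T$, the law of $(s_j)_{j\in\mathcal T}$ given $W_n=w$ does not depend on $w$.

*Proof.* For independent uniform models, the vectors $\sum_js_j-W_n$ of the different users are independent. By correctness they add up to zero, so each is constant.

Next, choose $n'\in\mathcal U\setminus(\mathcal T\cup\{n\})$. Let $(W_n,W_{n'})$ be $(w,w')$ or $(w',w)$ with equal probability, and let all other models be zero. The sum is constant, so (1) says that $(M_{n\to j})_{j\in\mathcal T}$ has the same law under $w$ and $w'$. ∎

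Take $\mathcal T\subset\mathcal U$ of size $T$ and a survivor $n\notin\mathcal T$. The same value of $(s_j)_{j\in\mathcal T}$ can occur for $W_n=0$ and for $W_n=e_i$. Hence $e_i\in\sum_{j\in\mathcal U\setminus\mathcal T}V_j$ for every $i$, so any $U-T$ of the subspaces span $\mathbb F_p^L$. Averaging gives $\sum_j\dim V_j\ge UL/(U-T)$, which is the first claim.

If equality holds, any $U-T$ of the subspaces form a direct sum, and all have dimension $L/(U-T)$. Given $n\ne j$, choose $\mathcal U$ containing both and $\mathcal T$ avoiding both. Let $\pi$ be the projection onto $V_j$ in $\bigoplus_{i\in\mathcal U\setminus\mathcal T}V_i$. Then
$$\pi\Big(\sum_{i\in\mathcal T}s_i\Big)=\pi(W_n+c)-s_j.$$
Neither the law of the left side nor that of $s_j$ depends on $W_n$. The law of $s_j$ is therefore invariant under translation by every $\pi(e_i)$. These vectors generate $V_j$, so $s_j$ is uniform on $V_j$, and $H(M_{n\to j})\ge H(s_j)=L\log p/(U-T)$. ∎

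### C. Proof of Theorem 3

We show that a low-entropy hint nearly determines a user's masks. Privacy then forces each share to absorb a sum of about $1/\varepsilon$ independent models with little increase in entropy. Such a sum has about $\log(\ell/\sqrt\varepsilon)$ bits per entry. The auxiliary symbols below are local to this subsection.

**Lemma 2.** Suppose $\Lambda\ge4$, $\varepsilon\Lambda^4\le1/4$ and $p>(\ell-1)/\varepsilon$. Let $V_0,\dots,V_u\subseteq\mathbb F_p^L$ be subspaces with $\sum_j\dim V_j\le(1+\varepsilon)L$ and $\dim V_0\le L/\Lambda$. Suppose each model $w$ is randomly encoded into $s_j\in V_j$ with $\sum_js_j=w+c$, for a constant $c$. If the law of each $s_j$, $j\ge1$, does not depend on $w$, then
$$h:=\frac1L\sum_{j\ge1}H(s_j)\ge\Lambda-2\log\Lambda-13.5.$$

*Proof.* We may assume $h\le\Lambda$. Put
$$m=\lfloor1/(4\varepsilon\Lambda^4)\rfloor,\qquad r=\lceil m\Lambda\rceil,\qquad\ell'=\lfloor\ell/2\rfloor,$$
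and let $W$ be uniform on $\{0,\dots,2\ell'-1\}^L$.

*Step 1: The hint.* Include each $j\in[u]$ in a set $J$ independently with probability $\varepsilon\Lambda$. For $j\ge1$, define
$$U_j=\sum_{i\in\{0,\dots,u\}\setminus(J\cup\{j\})}V_i,\qquad V_j'=V_j\cap U_j.$$
The $V_i$ span $\mathbb F_p^L$, since their sum contains all differences of models. Therefore
$$L\le\sum_{i\notin J}\dim V_i+\sum_{j\in J}(\dim V_j-\dim V_j'),$$
which gives $\sum_{j\in J}\dim V_j'\le\varepsilon L$. The space $V_j'$ does not depend on whether $j\in J$. Taking expectations gives $\mathbb E\sum_{j\ge1}\dim V_j'\le L/\Lambda$. Also, $\mathbb E\sum_{j\in J}H(s_j)\le\varepsilon\Lambda^2L$. Fix $J$ for which both sums are at most twice these bounds.

Define the hint $G=\sum_{j\in J}s_j-c$, so that $H(G)\le2\varepsilon\Lambda^2L$. Let $\pi_j$ be the quotient map by $U_j$, and put $x_j=\pi_jW$. Put $y_j=\pi_js_j$ for $j\notin J$ and $y_j=0$ for $j\in J$. Then, for all $j\ge1$,
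$$x_j-y_j=\pi_jG.\tag{5}$$

A vector killed by all the $\pi_j$ can be written as $\sum_{i\notin J}v_i$ with $v_i\in V_i$, and each $v_j$ with $j\ge1$ then lies in $V_j'$. So the common kernel lies in $V_0+\sum_jV_j'$ and has dimension at most $3L/\Lambda$.

*Step 2: Conditioning.* Encode the same $W$ independently $r+1$ times, with hints $G_1,\dots,G_{r+1}$. By (5), $H(x_j\mid G_1)\le H(s_j)$. The chain rule gives
$$\sum_{t=1}^r\sum_{j\ge1}I(x_j;G_{t+1}\mid G_1,\dots,G_t)\le hL.$$
Choose $t$ whose inner sum is at most $hL/r\le L/m$, and let $Z=(G_1,\dots,G_t)$. Take $y_j$ from encoding $t+1$. By hypothesis, it is independent of $(W,Z)$. Thus, by (5),
$$\eta_j:=H(x_j-y_j\mid Z)-H(y_j)=I(x_j;x_j-y_j\mid Z)\le I(x_j;G_{t+1}\mid Z).$$
Using $r\le2m\Lambda$, we conclude that
$$\sum_{j\ge1}\eta_j\le L/m,\qquad H(Z)\le2r\varepsilon\Lambda^2L\le L/\Lambda.\tag{6}$$

*Step 3: An upper bound for a sum of copies.* Let $(W^{(i)},Z^{(i)})$, $i\in[m]$, be independent copies of $(W,Z)$, independent of the $y_j$. Write $\mathbf Z=(Z^{(i)})_i$, $Y_i=W^{(1)}+\dots+W^{(i)}$ and $Y=Y_m$. By conditional independence and data processing, as in [15],
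$$H(\pi_jY_i-y_j\mid\mathbf Z)-H(\pi_jY_{i-1}-y_j\mid\mathbf Z)=I(\pi_jW^{(i)};\pi_jY_i-y_j\mid\mathbf Z)\le\eta_j.$$
Hence
$$H(\pi_jY\mid\mathbf Z)\le H(\pi_jY-y_j\mid\mathbf Z)\le H(s_j)+m\eta_j.$$
By (6), these bounds add up to at most $(h+1)L$.

Since $m(\ell-1)<p$, we may regard $Y$ as an integer vector. Given all the $\pi_jY$, it is determined by a fixed set of at most $3L/\Lambda$ of its entries. Each entry takes at most $m\ell\le2^{2\Lambda}$ values. Therefore
$$H(Y\mid\mathbf Z)\le(h+7)L.\tag{7}$$

*Step 4: A lower bound for the same sum.* Write $W=B+\ell'E$, with $B\in\{0,\dots,\ell'-1\}^L$ and $E\in\{0,1\}^L$. Let $F_a=(B,Z,E_1,\dots,E_{a-1})$. Reveal $Y\bmod\ell'$ first and then the entries of $\sum_iE^{(i)}$ in order. Since conditioning reduces entropy,
$$H(Y\mid\mathbf Z)\ge H(B\mid Z)+\sum_{a=1}^LH\Big(\sum_iE_a^{(i)}\ \Big|\ F_a^{(1)},\dots,F_a^{(m)}\Big).\tag{8}$$
By (6), $H(B\mid Z)\ge L(\log\ell'-1/\Lambda)\ge L(\log\ell-2)$. Also, $\sum_aH(E_a\mid F_a)\ge L-L/\Lambda$. So $H(E_a\mid F_a)\ge1/2$ for at least $(1-2/\Lambda)L$ indices $a$.

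Fix such an index. Put $\theta=\Pr(E_a=1\mid F_a)$ and $v=\mathbb E[\theta(1-\theta)]\le1/4$. Binary entropy is at most $2\sqrt{\theta(1-\theta)}$, so $v\ge1/16$. Two conditionally independent draws of $\sum_iE_a^{(i)}$ agree with probability
$$\frac1{2\pi}\int_{-\pi}^\pi\big(1-4v\sin^2(\phi/2)\big)^m\,d\phi\le\frac1{2\pi}\int_{\mathbb R}e^{-m\phi^2/(4\pi^2)}\,d\phi=\sqrt{\pi/m}.$$
By Jensen's inequality, the corresponding term of (8) is at least $\frac12\log m-1$. All terms are nonnegative and $\frac12\log m\le\Lambda$, so
$$H(Y\mid\mathbf Z)\ge L\big(\log\ell+\tfrac12\log m-5\big).$$
Together with (7) and $m\ge1/(8\varepsilon\Lambda^4)$, this proves the lemma. ∎

We now prove Theorem 3. It is trivial if $\Lambda<4$. Given the other users' models and randomness, a user's outgoing messages determine its model, so $R_{\rm user}\ge\log\ell$. This settles the case $\varepsilon\Lambda^4>1/4$, in which $\Lambda<\log\ell+2\log\Lambda+1$.

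In the remaining case, Theorem 2 gives $N-D\ge1/\varepsilon$, and hence $p>(\ell-1)/\varepsilon$. Call user $n$ *light* if
$$\sum_{j\ne n}H(M_{n\to j})<(\Lambda-2\log\Lambda-13.5)L.$$
Take any set of $N-D$ survivors. By Lemmas 1 and 2, with $V_n$ in the role of $V_0$, every light survivor has $\dim V_n>L/\Lambda$. So fewer than $2\Lambda$ survivors are light. The set was arbitrary and $N-D\ge4\Lambda^4$, so fewer than $2\Lambda$ users are light in total. They lower the average by at most $2\Lambda^2/N<1/2$. ∎

### D. Proof of Privacy

We first solve the privacy equations of Proposition 1 with signed measures. We then replace these by probability distributions, and finally verify (1).

**Lemma 3.** For every $k\ge1$, there is a signed measure $\sigma=\sum_\omega\beta_\omega\delta_{a_\omega}$ on $\mathbb Z^{3^k}$, with countably many terms and associated scales $\lambda_\omega\ge1$, such that:

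- (i) the entries of every $a_\omega$ add up to 1;
- (ii) the marginal of $\sigma$ on any set of fewer than $2^k$ coordinates is $\delta_0$;
- (iii) each entry of $a_\omega$ is a sum of at most $2^k$ terms $\pm2^h$ with $1\le2^h\le\lambda_\omega$, and $\sum_\omega|\beta_\omega|\lambda_\omega^\gamma<\infty$.

*Proof.* For $k=1$, take
$$\sigma=\sum_{h\ge0}2^{-h-1}\Big(\delta_{(1-2^h,\,2^h,\,0)}+\delta_{(1-2^h,\,0,\,2^h)}-\delta_{(1-2^{h+1},\,2^h,\,2^h)}\Big),$$
with scales $2^{h+1}$. The first marginal telescopes to $\delta_0$. In the other two, the masses at $2^h$ cancel and leave $\delta_0$. The series in (iii) converges because $\gamma<1$.

To pass from $k$ to $k+1$, take a term $a$ of level 1 and terms $u^1,u^2,u^3$ of level $k$. Form $(a_1u^1,a_2u^2,a_3u^3)$, multiplying the four weights and the four scales. Properties (i) and (iii) follow directly.

A set of fewer than $2^{k+1}$ coordinates contains fewer than $2^k$ in at least two of the three blocks. For fixed $a$, summing over these two blocks gives $\delta_0$ on them. In the remaining block $i$, summing over $a$ gives $\delta_0$, because $a_i$ has marginal $\delta_0$. All sums converge absolutely, so (ii) follows. ∎

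**Lemma 4.** For $0<\kappa\le1$ and $\Delta\ge1$, there is a distribution $\mu$ on $\mathbb Z$ with full support such that, for all $z\in\mathbb Z$ and $h\ge0$,
$$\mu(z\pm2^h)\le(1+2^h/\Delta)^\kappa\mu(z),\qquad\mathbb E_\mu|z|^{\kappa/2}\le C_\kappa\Delta^{\kappa/2}(1+\log\Delta).$$

*Proof.* Put $\theta_h=(1+2^h/\Delta)^{-\kappa}$. Take independent integers $\rho_h$ with $\Pr(\rho_h=t)\propto\theta_h^{|t|}$, so that $\mathbb E|\rho_h|\le2/(\theta_h^{-1}-1)$. Let $\mu$ be the law of $\sum_{h\ge0}2^h\rho_h$.

If $2^h\le\Delta$, concavity gives $\theta_h^{-1}-1\ge(2^\kappa-1)2^h/\Delta$. By Jensen's inequality, $\mathbb E|2^h\rho_h|^{\kappa/2}\le C_\kappa\Delta^{\kappa/2}$.

If $2^h>\Delta$, then $\mathbb E|\rho_h|\le C_\kappa(\Delta/2^h)^\kappa$. Thus almost surely only finitely many $\rho_h$ are nonzero. As $\rho_h$ is an integer, we also get $\mathbb E|2^h\rho_h|^{\kappa/2}\le C_\kappa\Delta^{\kappa/2}(\Delta/2^h)^{\kappa/2}$.

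Summing over $h$ proves the moment bound, since $|\cdot|^{\kappa/2}$ is subadditive. Shifting $\rho_h$ by one changes its probability by a factor of at most $\theta_h^{-1}$, which proves the other bound. ∎

The next lemma needs only a sum of *squares* to be small. This is the source of the coefficient $1/2$ in Theorem 1.

**Lemma 5.** Let $P$ be a product distribution on $\mathbb Z^m$. For $A\subseteq[m]$ with $1\le|A|\le u$, let $f_A$ be a bounded function of $z_A$. Assume it has mean zero in each coordinate of $A$ when the other coordinates are fixed. If $\sum_A\|f_A\|_\infty^2\le36^{-u}$, then some probability distribution has the same marginals as $(1+\sum_Af_A)P$ on all sets of at most $u$ coordinates.

*Proof.* Let $\varphi$ be a sum of bounded functions of at most $u$ coordinates each. Draw $z^+$ and $z^-$ independently from $P$. For $\xi\in\{\pm1\}^m$, let $z^\xi$ take its $i$th coordinate from $z^{\xi_i}$. Then $\Psi(\xi)=\varphi(z^\xi)$ is a polynomial of degree at most $u$ in $\xi$.

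For such polynomials and uniform $\xi$, Bonami's lemma [17, Sec. 9.1] states that $\|\Psi\|_4\le3^{u/2}\|\Psi\|_2$. Hölder's inequality then gives $\|\Psi\|_2\le3^u\|\Psi\|_1$.

The expectation $\mathbb E[f_A(z^+)\varphi(z^\xi)]$ vanishes unless $\xi_i=+1$ for all $i\in A$, in which case it equals $\mathbb E_P[f_A\varphi]$. The Fourier coefficients of $\Psi$ therefore satisfy $\mathbb E_P[f_A\varphi]=2^{|A|}\mathbb E[f_A(z^+)\widehat\Psi(A)]$. By Cauchy–Schwarz and Parseval,
$$\Big|\mathbb E_P\Big[\varphi\sum_Af_A\Big]\Big|\le2^u\,6^{-u}\,\mathbb E\|\Psi\|_2\le\mathbb E\|\Psi\|_1=\mathbb E_P|\varphi|.$$
By the Hahn–Banach theorem in $L^1(P)$, there is a function $F$ with $|F|\le1$ and $\mathbb E_P[\varphi F]=\mathbb E_P[\varphi\sum_Af_A]$ for all such $\varphi$. Taking $\varphi=1$ gives $\mathbb E_PF=0$. Thus $(1+F)P$ is the required distribution. ∎

**Proof of Proposition 1.** First let $x\in\{0,1\}^K$. Take $\mu$ from Lemma 4, with $\kappa=\gamma/6^k$ and $\Delta$ to be chosen. Let $\boldsymbol\mu=\mu^{\otimes m}$, and let $P$ be its $T$-fold convolution, which is again a product distribution.

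*Step 1: A signed solution.* Let $\tau_j$ be the image of $\sigma$ under $a\mapsto-a$, placed on the coordinates $\mathcal A_j$ with zeros elsewhere. Put $g_j=\tau_j-\delta_0$ and
$$\tau^x=\sum_{S\subseteq\operatorname{supp}x,\ |S|\le T}\ \mathop{*}_{j\in S}g_j,$$
where the empty convolution is $\delta_0$.

Fix a set $\mathcal P$ of at most $T$ positions in (3). The map $z\mapsto\mathbf c(0,z)_{\mathcal P}$ is additive, so taking images under it commutes with convolution. The positions of $\mathcal P$ other than $j$ involve at most $Tb<2^k$ coordinates of $\mathcal A_j$. By (i) and (ii), the image of $\tau_j$ is $\delta_{-e_j}$ if $j\in\mathcal P$, and $\delta_0$ otherwise.

Hence only sets $S\subseteq\mathcal P$ contribute to the image of $\tau^x$. Their contributions add up to the convolution of $\delta_{-e_j}$ over $j\in\mathcal P\cap\operatorname{supp}x$, which exactly cancels $x$. Therefore
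$$\mathbf c(x,z)_{\mathcal P}\text{ under }\tau^x*P\text{ has the law of }\mathbf c(0,z)_{\mathcal P}\text{ under }P.\tag{9}$$

*Step 2: The size of the perturbation.* Index the entries of $a_\omega$ by $\mathcal A_j$. Then $g_j=\sum_{\emptyset\ne B\subseteq\mathcal A_j}g_{j,B}$, where
$$g_{j,B}=\sum_\omega\beta_\omega\mathop{*}_{i\in B}\big(\delta_{-a_{\omega,i}e_i}-\delta_0\big).$$
By (ii), $g_{j,B}=0$ unless $|B|\ge2^k$. We discard these zero terms. Since $2^k\ge b$, each remaining set $B$ determines $j$.

Each convolution in this formula is a signed sum of at most $2^d$ terms $\delta_v-\delta_0$. By (iii), each $v$ is a sum of at most $6^k$ vectors $\pm2^he_i$ with $2^h\le\lambda_\omega$. Lemma 4 gives
$$\Big|\frac{\boldsymbol\mu(z-v)}{\boldsymbol\mu(z)}-1\Big|\le(1+\lambda_\omega/\Delta)^\gamma-1\le(\lambda_\omega/\Delta)^\gamma.$$
Summing over $\omega$, we obtain $|g_{j,B}*\boldsymbol\mu|\le\zeta\boldsymbol\mu$ pointwise, with $\zeta=C\Delta^{-\gamma}$.

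*Step 3: Positivity.* The function $(\tau^x*P)/P-1$ is a sum of terms
$$(g_{j_1,B_1}*\dots*g_{j_t,B_t}*P)/P,\qquad1\le t\le T.$$
Pairing each $g$ with its own copy of $\boldsymbol\mu$ bounds such a term by $\zeta^t$ in absolute value. The term depends only on the coordinates in $A=B_1\cup\dots\cup B_t$, and $|A|\le dT$. It has mean zero in each of them, because $g_{j,B}$ sums to zero over any one coordinate of $B$.

Let $f_A$ be the sum of the terms with union $A$. Since $B$ determines $j$, there are at most $(2^{dT}+1)^T$ such terms. By Cauchy–Schwarz,
$$\sum_A\|f_A\|_\infty^2\le(2^{dT}+1)^T\sum_{t=1}^T(2^dK\zeta^2)^t.$$
This is at most $36^{-dT}$ for $\Delta=C'K^{1/(2\gamma)}$, with $C'$ a large constant. Let $P_x$ be the distribution given by Lemma 5 with $u=dT$. Any $T$ positions of (3) involve at most $dT$ masks, so (9) also holds for $P_x$. This proves (a) for binary data.

*Step 4: Larger alphabets and entropy.* Write $x=\sum_{0\le t<\lceil\log Q\rceil}2^tx^{(t)}$ with $x^{(t)}$ binary. Draw independent $z^{(t)}\sim P_{x^{(t)}}$ and use $z=\sum_t2^tz^{(t)}$. Since (3) is linear, (a) holds.

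Put $s=\kappa/2$. By (9), each entry $Y$ has the law of $\sum_t2^t\xi_t$, where $\xi_t$ is a sum of at most $dT$ variables with law $\mu$. By Lemma 4,
$$\mathbb E|Y|^s\le\Gamma^s,\qquad\text{where }\Gamma=CQ\Delta(1+\log\Delta)^{1/s}\ge1.$$
The weights $(\Gamma+|y|)^{-1-s}$, $y\in\mathbb Z$, add up to at most $3\Gamma^{-s}/s$. Gibbs' inequality against these weights, followed by Jensen's inequality, gives
$$H(Y)\le\log(3\Gamma^{-s}/s)+\frac{1+s}s\log(2\Gamma^s)\le\log\Gamma+C.$$
Finally, $\log\Gamma\le\log Q+\frac1{2\gamma^2}\log K+C$, because $\gamma<1$. This proves (b). ∎

**Verification of (1).** Blocks are encoded independently, so consider one block. A user's vector of $\nu$ shares is an $\mathbb F_p$-linear function $\mathbf s(w,z)$ of its block and all its masks. Fix all models and the colluders' randomness. Let $\mathcal P$ be the set of at most $T$ positions held by colluding relays, and let $\mathcal H$ be the set of honest survivors. The adversary's view is a function of its own data and
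$$(\mathbf s_n|_{\mathcal P})_{n\in\mathcal H},\qquad\sum_{n\in\mathcal H}\mathbf s_n.$$

The restrictions $\mathbf s_n|_{\mathcal P}$ are independent. For a non-anchor, the law of the restriction does not depend on $w_n$, by Proposition 1(a). For an anchor, the restriction is uniform on the coset $\{\mathbf s(w_n,z)|_{\mathcal P}\}_z$. For every $w_n$, this coset contains the support of the non-anchors' common law. Hence it does not depend on $w_n$ either.

Some anchor $n^*$ belongs to $\mathcal H$. Condition on $\mathbf s_{n^*}|_{\mathcal P}$ and on all other users' shares. By linearity, $\sum_{n\in\mathcal H}\mathbf s_n$ is then uniform on the vectors of the form $\mathbf s(\sum_{n\in\mathcal H}w_n,z)$ whose restriction to $\mathcal P$ equals $\sum_{n\in\mathcal H}\mathbf s_n|_{\mathcal P}$. This set depends only on the honest sum and the observed restrictions. Thus the law of the view depends on the honest models only through $\sum_{n\in\mathcal H}w_n$. This proves (1) and completes the proof of Theorem 1. ∎

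## VII. Conclusion

Among two-round linear-relay schemes, the $\log N$ extra bits of SwiftAgg+ are necessary at its own server load. For fixed $T$, $D$ and $c>0$, relaxing that load to $1+\varepsilon$, with $N^{-1+c}\le\varepsilon=o(1)$, lowers the optimal per-user load to $(1+o(1))\log(\ell/\sqrt\varepsilon)$, and TailAgg attains this value. We leave open whether nonlinear relays can do better in two rounds, and whether the lower bound is attainable when $T$ grows with $N$.
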